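# Discovery Boundaries for the Classification of Rare Gaussian Signals Under the HMM Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Signal classification assigns each genomic feature to the set of studies in which it is active. This paper determines how many correct classifications are possible under a hidden Markov model when signals are rare. We assume a fixed number of studies and conditionally independent Gaussian scores with fixed means. Clusters of signals start at a rate that decreases as a power of the number $m$ of features. For every class, the largest expected number of correct discoveries under set-specific control of the marginal false discovery rate is $m^{1-B+o(1)}$, where $B$ is the value of a convex program. Thus $B=1$ is the discovery boundary. Valid rules that use only $o(\log m)$ adjacent features make asymptotically no discoveries. When all signal classes can occur in one cluster, we also obtain the leading constant of the optimal power, from a Pareto limit for the posterior odds. Given bounds on the signal means, a data-driven procedure attains the optimal total power and the exponent of every class with $B<1$. For two diseases with single-class clusters of equal mean length, we find exactly when shared signals mask disease-specific ones.

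**Keywords:** Discovery boundary; Hidden Markov model; Local index of significance; Products of random matrices; Rare signals.

## 1 Introduction

An integrative analysis of several genomic studies asks in which of them each feature is active. With two diseases, a variant may affect neither, only the first, only the second, or both. Xiang, Zhao and Cai (2019) treated this *signal classification* problem for independent features. Li, Xiang, Chen and Qiu (2024) extended it to a hidden Markov model (HMM), building on Sun and Cai (2009) and Wang and Zhu (2019). They showed that rules based on a local index of significance (LIS) are optimal under total and set-specific control of the marginal false discovery rate (mFDR).

That theory identifies the best rule, but not how much the rule can find. It also keeps the transition matrix fixed, so that signals form a fixed share of the features. Applications are far from this regime. In the analysis of bipolar disorder and schizophrenia by Li et al. (2024), total mFDR control selected 161 of 439,040 variants, against 57 when dependence was ignored. Only six of the 161 were specific to one disease. It is therefore natural to ask how large the gain from dependence is when signals are rare, and which classes can be discovered at all.

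For independent features, signals of frequency $m^{-\beta}$ can be individually identified only when their means have order $\sqrt{\log m}$ (Donoho and Jin, 2004; Cai and Sun, 2017). For deterministic segments, a similar condition applies to the mean multiplied by the square root of the length (Arias-Castro et al., 2005; Jeng et al., 2010). Under an HMM, Chi (2011) and Abraham et al. (2022) studied multiple testing with non-rare signals. Khasminskii and Zeitouni (1996) and Kaddouri and Ndaoud (2026) studied misclassification in slowly switching chains, whose typical runs are long. In the regime considered here, both the signal strength and the mean cluster length are fixed. A typical cluster is then invisible, and discoveries come from exceptional stretches of data. To our knowledge, the optimal power in this regime has not been determined even for one study.

This paper makes three contributions, all for Gaussian scores and a fixed number of studies. First, it gives the exact power exponent, and hence the discovery boundary, of every class. Second, when all signal classes can occur in one cluster, it gives the exact first-order power under both total and set-specific control. For example, consider one study with signal mean $\mu$, in which clusters start at rate $\varepsilon=m^{-\beta}$ and continue with probability $e^{-h}$. The optimal expected number of true discoveries at level $\alpha$ is asymptotic to
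$$
C\left(\frac{\alpha}{1-\alpha}\right)^{\gamma-1}m\,\varepsilon^{\gamma}\log\frac1\varepsilon,\qquad \gamma=1+\frac{2h}{\mu^2},
$$
where $C>0$ depends only on $\mu$ and $h$. The corresponding number for a rule that ignores dependence tends to zero. Third, we show that inside the boundary the optimal power can be attained with unknown parameters, given bounds on the means.

Several of our tools have precedents. Exponents like $\gamma$ govern maximal segment scores (Karlin and Dembo, 1992) and singularities in disordered Ising chains (Derrida and Hilhorst, 1983; Genovese et al., 2017). We use the tail theorem of Kesten (1973). Likelihood moments with one positive and several negative powers occur in the comparison of experiments (Farooq et al., 2024). The data-driven analysis combines a standard likelihood bound (Wong and Shen, 1995) with the leave-one-out inversion used in universal denoising (Weissman et al., 2005).

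Section 2 describes the model. Section 3 states the results for oracle and data-driven procedures. Section 4 applies them to two diseases, and Section 5 discusses limitations. All proofs are in the Supplementary Materials at the end.

## 2 Problem Formulation

### 2.1 Some definitions

There are $J$ studies and $m$ features. Feature $j$ has a hidden class $\theta_j\in\{0,1\}^J$, and $0$ denotes the null class. Given all classes, the score vectors $X_j\in\mathbb R^J$ are independent, with
$$
X_j\mid\theta_j=c\ \sim\ N\big((c_1\mu_1,\dots,c_J\mu_J),\,I\big),\qquad \mu_i>0. \tag{1}
$$
Let $f_c$ be this density and let $L_c=f_c/f_0$. We write $P_0$ and $E_0$ for probability and expectation when all features are null.

The non-null classes are partitioned into *types* $T_1,\dots,T_K$, and each cluster uses the classes of one type. For type $k$, let $\nu_k$ be a positive probability vector on $T_k$. Let $Q_k$ be a matrix on $T_k$ with positive entries and row sums less than one, and put $r_k=\mathbf 1-Q_k\mathbf 1$. A cluster of type $k$ starts from $\nu_k$, moves according to $Q_k$, and ends after class $c$ with probability $r_k(c)$. Put
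$$
\varepsilon_k=m^{-\beta_k},\qquad \beta_k>0,\qquad \varepsilon=\sum_k\varepsilon_k .
$$
The sequence $(\theta_j)_{j\in\mathbb Z}$ is a stationary concatenation of independent segments. Each segment is a single null feature with probability $1-\varepsilon$, and a cluster of type $k$ with probability $\varepsilon_k$. Equivalently, it is the stationary Markov chain with transition probabilities
$$
a_{cd}=Q(c,d)+r(c)\,\omega(d). \tag{2}
$$
Here $Q$ has diagonal blocks $Q_k$ and is zero elsewhere. Also $r=r_k$ and $\omega=\varepsilon_k\nu_k$ on $T_k$, while $r(0)=1$ and $\omega(0)=1-\varepsilon$.

All transition probabilities are positive, as in Li et al. (2024). When $K=1$, all signal classes can occur in one cluster. When the types are single classes, each class has its own order of rarity. We observe $X_1,\dots,X_m$ and let $m\to\infty$, with $J$, $\mu_i$, $\nu_k$, $Q_k$ and $\beta_k$ fixed. Every result below assumes (1) and (2).

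### 2.2 Signal classification with rare signals

A rule $\delta$, possibly randomized, assigns a class $\delta_j$ to each feature, and $\delta_j=0$ means that nothing is claimed. For a set $S$ of non-null classes, let
$$
\mathrm{ER}_S=\sum_{j=1}^mP(\delta_j\in S),\qquad \mathrm{ETP}_S=\sum_{j=1}^mP(\delta_j=\theta_j\in S),\qquad \mathrm{mFDR}_S=1-\frac{\mathrm{ETP}_S}{\mathrm{ER}_S},
$$
with $\mathrm{mFDR}_S=0$ if $\mathrm{ER}_S=0$. We use the subscript $c$ when $S=\{c\}$, and the subscript T when $S$ contains all non-null classes.

Fix a partition $\mathcal S$ of the non-null classes and levels $\alpha_S\in(0,1)$. A rule is *valid* if $\mathrm{mFDR}_S\le\alpha_S$ for every $S\in\mathcal S$. The partition with one member gives total control, and the partition into single classes gives set-specific control. Let $\mathrm{ETP}^*$ be the supremum of $\mathrm{ETP}_{\mathrm T}$ over valid rules that may use the true parameters. Finally, write
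$$
P_j(c)=P(\theta_j=c\mid X_1,\dots,X_m)=1-\mathrm{LIS}_j^c .
$$

## 3 Statistical Theory and Methodology

### 3.1 Oracle procedures

The evidence for a cluster of type $k$ in $b$ consecutive observations is measured by
$$
W_k(x_1,\dots,x_b)=\sum_{c_1,\dots,c_b\in T_k}\ \prod_{i=1}^{b}L_{c_i}(x_i)\prod_{i=1}^{b-1}Q_k(c_i,c_{i+1}).
$$
For $\lambda\in\mathbb R^K$, define
$$
\Psi_b(\lambda)=\frac1b\log E_0\prod_{l=1}^K W_l(X_1,\dots,X_b)^{\lambda_l},\qquad \Psi(\lambda)=\lim_{b\to\infty}\Psi_b(\lambda).
$$
Let $\Lambda_k=\{\lambda:\lambda_l\le0\text{ for }l\ne k,\ \sum_l\lambda_l\ge1\}$. The *discovery exponent* of type $k$ is
$$
B_k=\max\Big\{\sum_l\lambda_l\beta_l:\ \lambda\in\Lambda_k,\ \Psi(\lambda)\le0\Big\}. \tag{3}
$$

**Proposition 1.** *The limit $\Psi$ exists and is finite and convex. The maximum in (3) is attained, and $B_k>\beta_k$. If $K=1$, then $\Psi$ has a unique positive root $\gamma$, this root exceeds one, and $B_1=\beta_1\gamma$.*

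The negative coordinates of $\lambda$ represent competing explanations. To support a claim, the data must favor type $k$ over the null and over every other type.

**Theorem 1.** *For every $c\in T_k$ and every fixed $u\in(0,1)$,*
$$
N_c(u):=\sum_{j=1}^mP\{P_j(c)\ge u\}=m^{1-B_k+o(1)}. \tag{4}
$$
*Consequently, for any fixed levels $\alpha_c\in(0,1)$:*

*(i) every rule with $\mathrm{mFDR}_c\le\alpha_c$ has $\mathrm{ETP}_c\le m^{1-B_k+o(1)}$;*

*(ii) a single rule satisfies all the set-specific constraints and has $\mathrm{ETP}_c=m^{1-B_k+o(1)}$ for all $k$ and all $c\in T_k$.*

**Remark 1.** The impossibility for $B_k>1$ is not peculiar to the mFDR. In that case (4) shows that $\max_jP_j(c)\to0$ in probability. For any rule, the expected false discovery proportion in class $c$ is then the probability of making a class-$c$ claim, up to $o(1)$.

The next result shows that the power in Theorem 1 depends on pooling over long stretches. The case $w=0$ covers the oracle rules designed for independent features.

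**Proposition 2.** *Suppose that a valid rule bases $\delta_j$ only on the $X_i$ with $|i-j|\le w$, where $w=o(\log m)$. Then $\mathrm{ETP}_{\mathrm T}=O(m^{-A})$ for every $A>0$.*

For $K=1$, the exponent can be refined to an exact asymptotic formula. Define the posterior odds of a signal and the conditional class probabilities by
$$
s_j=\frac{1-P_j(0)}{P_j(0)},\qquad p_j=\left(\frac{P_j(c)}{1-P_j(0)}\right)_{c\ne0}.
$$
Let $\Delta$ be the probability simplex on the non-null classes, and put $a_m=m\varepsilon^\gamma\log(1/\varepsilon)$.

**Theorem 2.** *Let $K=1$. There is a finite nonzero measure $H$ on $\Delta$, given by (S7) and depending only on $(\nu_1,Q_1,\mu)$, with the following properties. Put $\Pi(ds,dp)=\gamma s^{-\gamma-1}ds\,H(dp)$.*

*(i) For every continuous $\phi$ with compact support in $(0,\infty)\times\Delta$,*
$$
a_m^{-1}\sum_{j=1}^mE\{\phi(s_j,p_j);\ \theta_j=0\}\longrightarrow\int\phi\,d\Pi .
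$$
*With $\theta_j=c\neq0$ in place of $\theta_j=0$, the limit is $\int\phi\,sp_c\,d\Pi$.*

*(ii) $\mathrm{ETP}^*/a_m\to v\in(0,\infty)$. Here $v$ is the supremum of $\sum_c\int\phi_c\,sp_c\,d\Pi$ over functions $\phi_c\ge0$ that satisfy $\sum_c\phi_c\le1$, $\int\phi_c(1+s)\,d\Pi<\infty$, and*
$$
\sum_{c\in S}\int\phi_c\,\{(1-\alpha_S)(1+s)-sp_c\}\,d\Pi\le0,\qquad S\in\mathcal S. \tag{5}
$$

**Remark 2.** For one study with $Q_1=e^{-h}$, we have $\Psi(\lambda)=\lambda(\lambda-1)\mu^2/2-\lambda h$, so $\gamma=1+2h/\mu^2$. By the Neyman–Pearson argument, the optimum in (5) selects $s>(\gamma-1)(1-\alpha)/(\gamma\alpha)$. This gives
$$
v=H(\Delta)\left(\frac{\gamma}{\gamma-1}\right)^{\gamma}\left(\frac{\alpha}{1-\alpha}\right)^{\gamma-1},
$$
which is the formula in Section 1.

### 3.2 Data-driven procedures

We now assume only that constants $0<\mu_-<\mu_+$ are known with $\mu_i\in[\mu_-,\mu_+]$. The types and all other parameters are unknown.

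Put $n=\lceil\log^3m\rceil$ and $\zeta=1/\log m$. Call $j$ *interior* if $n<j\le m-n$, and call $(X_{j-n},\dots,X_{j+n})$ its *window*. Let $\Theta_m$ be the set of triples (initial distribution, transition matrix, means) whose entries are positive multiples of $m^{-6}$, with means in $[\mu_-,\mu_+]$. The size of this grid is polynomial in $m$.

**Table 1: Data-driven algorithm.**

> **Step 1.** Take the windows centered at the interior features $n+1,\ n+1+(3n+1),\ n+1+2(3n+1),\dots$. Let $\hat\vartheta\in\Theta_m$ maximize the product of their likelihoods.
>
> **Step 2.** For each interior $j$, compute the posterior $\hat P_j$ of $\theta_j$ given its window under $\hat\vartheta$.
>
> **Step 3.** Choose $\phi_{jc}\ge0$, with $\sum_{c\neq0}\phi_{jc}\le1$, to maximize $\sum_{j}\sum_{c\ne0}\phi_{jc}\hat P_j(c)$ subject to
> $$\sum_j\sum_{c\in S}\phi_{jc}\{1-\hat P_j(c)-\alpha_S-\zeta\}\le0,\qquad S\in\mathcal S.$$
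>
> **Step 4.** For each interior $j$, set $\hat\delta_j=c$ with probability $\phi_{jc}$. Make no other claims.

**Theorem 3.** *Suppose that $\mu_i\in[\mu_-,\mu_+]$ for all $i$. The rule $\hat\delta$ has the following properties.*

*(i) For every $S\in\mathcal S$, $\ \mathrm{ER}_S-\mathrm{ETP}_S\le\{\alpha_S+o(1)\}\mathrm{ER}_S+m^{o(1)}$.*

*(ii) If $c\in T_k$ and $B_k<1$, then $\mathrm{ETP}_c\ge m^{1-B_k-o(1)}$. Moreover, $\mathrm{mFDR}_S\le\alpha_S+o(1)$ for the set $S\in\mathcal S$ containing $c$.*

*(iii) If $\min_kB_k<1$, then $\mathrm{ETP}_{\mathrm T}(\hat\delta)\ge\{1-o(1)\}\mathrm{ETP}^*$.*

Thus not knowing the parameters does not move the boundary of any class.

## 4 Application

We evaluate the boundary analytically for two diseases. Label the classes $1=(1,0)$, $2=(0,1)$ and $3=(1,1)$. Suppose that each class is its own type and that $Q_1=Q_2=Q_3=e^{-h}$. Put
$$
\gamma_1=1+\frac{2h}{\mu_1^2},\qquad \gamma_3=1+\frac{2h}{\mu_1^2+\mu_2^2}.
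$$

**Corollary 1.** *In this model, $B_3=\beta_3\gamma_3$ whenever $\beta_3\le\min(\beta_1,\beta_2)$. For all values of the $\beta_k$,*
$$
B_1=\max\big\{\beta_1x+(\beta_1-\beta_3)z:\ x\ge1,\ z\ge0,\ \mu_1^2x(x-\gamma_1)+\mu_2^2z(z+1)\le0\big\}.
$$
*In particular, $B_1\ge\beta_1\gamma_1$, with equality if and only if*
$$
\mu_2^2\ \ge\ (1-\beta_3/\beta_1)(\mu_1^2+2h). \tag{6}
$$
*If $\beta_3<\beta_1$, then $B_1\to\infty$ as $\mu_2\to0$, uniformly in $\mu_1$.*

The value $\beta_1\gamma_1$ is the exponent that class 1 would have if no other signals existed. Condition (6) therefore says how strong the *second* study must be for signals specific to the *first* disease to be classified with no loss in the exponent. If $\beta_3<\beta_1$ and the second study is weak enough, no fixed strength of the first study makes class 1 discoverable.

The corollary also affects how lists of discoveries should be read. Take $\beta_1=\beta_2=\beta_3=1/2$, $e^{-h}=0.8$ and $\mu_1=\mu_2=1.5$. The three classes are equally common. Yet the attainable numbers of discoveries are about $m^{0.45}$ for the shared class and $m^{0.40}$ for each specific class. A list dominated by shared signals does not by itself show that most signals are shared.

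## 5 Discussion

For rare signals of fixed strength, using the Markov dependence can raise the expected number of valid discoveries from nearly zero to a power of $m$. Since $B_k>\beta_k$, these discoveries are still a vanishing share of the signals. Proposition 2 shows that they require stretches of length at least of order $\log m$. The fit of the model to long runs therefore deserves particular attention in practice.

Some questions remain open. For $K>1$ we have determined the exponents, but not the leading constants or the behavior at $B_k=1$. Theorem 3 concerns a global maximizer on a grid and does not cover local solutions found by the EM algorithm. Correlation among the scores given the hidden classes is also outside our model.

## Supplementary Materials

Throughout, $C$ is a constant that may change from line to line, and $|\cdot|$ is the $\ell_1$ norm. A quantity is *negligible* if it is $O(m^{-A})$ for every $A$. Let $q$ be the smallest entry of the matrices $Q_k$, and let $\beta_{\min}=\min_k\beta_k$. Let $e_1,\dots,e_K$ be the unit vectors, and put $e_0=0$ and $W_0=1$. Each $\lambda\in\Lambda_k$ has the form
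$$
\lambda=e_k+\sum_{l\in\{0,\dots,K\}\setminus\{k\}}z_l(e_k-e_l),\qquad z_l\ge0. \tag{S1}
$$

### S.1 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* For two strings $x$ and $y$ and their concatenation $xy$,
$$
qW_l(x)W_l(y)\le W_l(xy)\le W_l(x)W_l(y). \tag{S2}
$$
Hence $b\Psi_b(\lambda)$ is additive in $b$ up to an error of $|\lambda|\log(1/q)$. Fekete's lemma, applied in both directions, shows that $\Psi$ exists and that
$$
|\Psi_b(\lambda)-\Psi(\lambda)|\le|\lambda|\log(1/q)/b. \tag{S3}
$$
Each $\Psi_b$ is finite, smooth and convex, so $\Psi$ is finite and convex. Since $E_0W_k=\mathbf 1^\top Q_k^{b-1}\mathbf 1$, we have $\Psi(e_k)<0$.

Fix $c\in T_k$. For every $l\ne k$, including $l=0$,
$$
\log W_k-\log W_l\ge\sum_{i=1}^b\Big\{\log q+\log L_c(X_i)-\log\sum_{d\ne c}L_d(X_i)\Big\}.
$$
Let the $X_i$ be independent $N(x,I)$, with $x=M(2c-\mathbf 1)$. For a large fixed $M$, each summand has mean at least one. A change of measure and Jensen's inequality give
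$$
\Psi_b(\lambda)\ge 1+\sum_lz_l-JM^2/2\qquad(\lambda\in\Lambda_k,\ b\ge1). \tag{S4}
$$
The feasible set in (3) is therefore compact. It contains $(1+z)e_k$ for small $z>0$, so $B_k>\beta_k$. When $K=1$, the remaining claims follow from convexity, $\Psi(0)=0$, $\Psi(1)<0$ and (S4). ∎

We will use the following bound twice. Suppose that $\delta_j$ is based on a $\sigma$-field $\mathcal F_j$ of observations, and that $\mathrm{mFDR}_S\le\alpha$. Put $u=(1-\alpha)/2$. Claims with posterior probability below $u$ contribute at most $u\,\mathrm{ER}_S\le\mathrm{ETP}_S/2$ to $\mathrm{ETP}_S$. Hence
$$
\mathrm{ETP}_S\le2\sum_jP\Big\{\max_{c\in S}P(\theta_j=c\mid\mathcal F_j)\ge u\Big\}. \tag{S5}
$$

*Proof of Proposition 2.* The features within distance $w$ of $j$ are all null with probability at least $1/2$, and $P(\theta_j\ne0)\le C\varepsilon$. Given their scores, the posterior probability that $\theta_j\neq0$ is therefore at most
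$$
C\varepsilon\prod_{|i-j|\le w}\max_dL_d(X_i).
$$
For each fixed $A$, the $A$th moment of the product is at most $C_A^{2w+1}=m^{o(1)}$. Markov's inequality and (S5) give $\mathrm{ETP}_{\mathrm T}\le m^{1-A\beta_{\min}+o(1)}$. Since $A$ is arbitrary, the result follows. ∎

### S.2 Proof of Theorem 1

**Lemma 1.** *Let $\lambda\in\Lambda_k$ satisfy $\Psi(\lambda)<0$. For large $m$, every $j$, every $u\in(0,1)$ and every $\sigma$-field $\mathcal F$ of observations,*
$$
P\{P(\theta_j\in T_k\mid\mathcal F)\ge u\}\le C_\lambda u^{-\lambda_k}m^{-\langle\lambda,\beta\rangle}.
$$

*Proof.* Call the event $A$. For an interval $I\ni j$, let $E_{I,l}$ be the event that $I$ is exactly one cluster of type $l$. Let $E_{I,0}$ be the event that all features in $I$ are null. On each of these events, segments begin at the start of $I$ and immediately after $I$. The observations outside $I$ therefore have the same conditional law, and
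$$
P(A\cap E_{I,l})=E(Z_l;\ A\cap E_{I,0}).
$$
Here $Z_0=1$, and for $l\geq1$ the variable $Z_l$ is within constant factors of $\varepsilon_l(1-\varepsilon)^{-|I|}W_l(X_I)$.

By (S1), $\lambda_k=1+\sum_lz_l$ and
$$
Z_k=\Big(\prod_{l=1}^KZ_l^{\lambda_l}\Big)^{1/\lambda_k}\prod_{l\in\{0,\dots,K\}\setminus\{k\}}Z_l^{z_l/\lambda_k}.
$$
Apply Hölder's inequality, the bound $P(A\cap E_{I,l})\le P(A)$, and (S3). For large $m$,
$$
P(A\cap E_{I,k})\le\big\{Cm^{-\langle\lambda,\beta\rangle}e^{|I|\Psi(\lambda)/2}\big\}^{1/\lambda_k}P(A)^{1-1/\lambda_k}.
$$
Exactly $b$ intervals of length $b$ contain $j$, so the sum over $I$ converges. It follows that
$$
uP(A)\le P(A,\ \theta_j\in T_k)\le Cm^{-\langle\lambda,\beta\rangle/\lambda_k}P(A)^{1-1/\lambda_k}.
$$
Rearranging proves the lemma. ∎

Mixing a maximizer of (3) with $e_k$ gives points with $\Psi<0$ whose objective values approach $B_k$. Lemma 1 thus proves the upper bound in (4).

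**Lemma 2.** *Let $c\in T_k$ and $\eta,\kappa\in(0,1)$. For large $m$ and each interior $j$, there is an event $E$, determined by the observations, such that*
$$
P(E)\ge m^{-B_k-C\kappa}\qquad\text{and}\qquad P(\theta_j\ne c\mid E)\le\eta .
$$
*The constant $C$ does not depend on $\kappa$.*

*Proof.* *Step 1: choice of a tilt.* Put $\beta'=\beta+\kappa e_k$ and $\xi=\min(\kappa,\beta_{\min})/10$. Let $\lambda$ maximize $\langle\lambda,\beta'\rangle$ over $\Lambda_k\cap\{\Psi_b\le0\}$, and call the maximum $B'$. By (S4), $\lambda$ is bounded uniformly in $b$ and $\kappa$. By (S3), its limit points as $b\to\infty$ are feasible in (3). Hence $B'\le B_k+C\kappa$ for large $b$.

For large $b$ we also have $\Psi_b(e_k)\le\Psi(e_k)/2<0$. Slater's condition then gives a multiplier $t\ge0$ such that $t\Psi_b(\lambda)=0$ and $\lambda$ maximizes $\langle\cdot,\beta'\rangle-t\Psi_b$ over $\Lambda_k$. Comparison with $e_k$ shows that $t$ is bounded uniformly in $b$. Fix $b$ so large that $t\log(1/q)/b<\xi$ as well.

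Put $y_l=\partial_l\Psi_b(\lambda)$, $\sigma_l=ty_l-\beta_l$ and $\sigma_0=0$. In the coordinates (S1), the first-order conditions say that
$$
\sigma_k\ge\sigma_l+\kappa\quad(l\ne k),\qquad\text{with equality when }z_l>0 .
$$
The case $l=0$ forces $t>0$, so $\Psi_b(\lambda)=0$. The equality cases give
$$
t\langle\lambda,y\rangle=\sigma_k-\kappa+B'.
$$
Thus $R=\prod_lW_l^{\lambda_l}\cdot P_0$ is a probability law on blocks of length $b$, and $E_R\log W_l=by_l$.

*Step 2: the event.* Let $N=\lfloor t\log m/(2b)\rfloor$. Consider the stretch consisting of $j$ and $N$ blocks on each side. Fix a compact set $D\subset\mathbb R^J$ of positive volume on which $\sum_{d\ne c}L_d\le\eta q^2L_c/2$. Let $E$ be the event that $X_j\in D$ and that, for every $l\geq1$ and every subinterval $I$ of the stretch,
$$
\big|\log W_l(X_I)-|I|y_l\big|\le\xi\log m,\qquad\Big|\sum_{\text{blocks}}\log W_l(\text{block})-2Nby_l\Big|\le\xi\log m .
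$$
Suppose that the blocks are independent with law $R$. Then these inequalities hold with probability tending to one, uniformly in $X_j\in D$, for three reasons. Splitting $I$ at block boundaries costs at most $(2N+2)\log(1/q)$, by (S2). The centered partial sums over blocks are uniformly $o(N)$, by the strong law. Finally, incomplete blocks contribute $o_P(N)$ uniformly, because $|\log W_l(X_I)|\le C\sum_{i\in I}(1+|X_i|)$.

Undoing the tilt gives
$$
P_0(E)\ge m^{-t\langle\lambda,y\rangle-|\lambda|\xi-o(1)}.
$$

*Step 3: competing explanations.* The density of the stretch relative to $P_0$ is a sum over arrangements of clusters. The stationary probability of each class in $T_l$ has order $\varepsilon_l$. On $E$, the arrangement in which one type-$k$ cluster covers the whole stretch therefore has weight at least $m^{\sigma_k-\xi-o(1)}$. Hence
$$
P(E)\ge m^{-B'-C\xi-o(1)}\ge m^{-B_k-C\kappa}.
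$$

Now consider any arrangement whose clusters meet the stretch in intervals $I_1,\dots,I_g$, with types $l_1,\dots,l_g$. Let $x_i$ be the fraction of the stretch occupied by $I_i$. Its weight is at most $\prod_iC\varepsilon_{l_i}W_{l_i}(X_{I_i})$. On $E$, the logarithm of this weight to base $m$ is at most
$$
\sum_{i=1}^g\{x_i\sigma_{l_i}-(1-x_i)\beta_{l_i}+\xi+o(1)\}.
$$
Apart from the $o(1)$ terms, this sum has the following upper bounds:

- $\sigma_k-\kappa+\xi$, if $g=0$, or if $g=1$ and $l_1\ne k$;
- $\sigma_k/2+\xi\le\sigma_k-\kappa/2+\xi$, if $g=1$, $l_1=k$ and $I_1$ misses $j-1$ or $j+1$;
- $\sigma_k-(g-1)\beta_{\min}+g\xi\le\sigma_k-4g\xi$, if $g\ge2$.

There are at most $(C\log^2m)^g$ arrangements with $g$ clusters. The total weight of the listed arrangements is thus at most $m^{\sigma_k-4\xi+o(1)}$. It follows that $P(\theta_{j-1},\theta_{j+1}\in T_k\mid E)\to1$.

Given two such neighbors and the scores, the probability that $\theta_j\ne c$ is at most $q^{-2}\sum_{d\ne c}L_d(X_j)/L_c(X_j)$. On $E$ this is at most $\eta/2$. ∎

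Take $\eta=(1-u)/2$ in Lemma 2. Markov's inequality gives $P\{P_j(c)\ge u\mid E\}\ge1/2$. Summing over interior $j$ and letting $\kappa\downarrow0$ proves the lower bound in (4).

Part (i) of Theorem 1 follows from (S5). For part (ii), fix $u\in(1/2,1)$ with $u\geq\max_c(1-\alpha_c)$, and claim class $c$ whenever $P_j(c)\ge u$. ∎

### S.3 Proof of Theorem 2

Here $K=1$. We drop the type index, so that vectors and matrices are indexed by the non-null classes. Write $D(x)=\mathrm{diag}(L_c(x))$ and $D_i=D(X_i)$. For a nonnegative vector $y\ne0$, write $\bar y=y/|y|$.

We use the following case of Kesten (1973, Theorems 3 and 4).

> Let $A_i$ be independent and identically distributed $d\times d$ matrices with positive entries and a negative top Lyapunov exponent. Suppose that the logarithms of the spectral radii of products from their support generate a dense subgroup of $\mathbb R$. Suppose also that, for some $a>0$,
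> $$E\Big\{\min_i\sum_jA_1(i,j)\Big\}^a\ge d^{a/2},\qquad E\|A_1\|^a\log^+\|A_1\|<\infty.$$
> Let $\gamma>0$ solve $\lim_b b^{-1}\log E\|A_1\cdots A_b\|^\gamma=0$, and let $r$ be a positive vector. Then $V=\sum_{i\ge0}A_1\cdots A_ir$ satisfies $t^\gamma P(\langle x,V\rangle>t)\to\psi(x)\in(0,\infty)$ for every nonnegative $x\ne0$.

Apply this under $P_0$, with $A_i=QD_i$. All moments of $A_1$ are finite, and its smallest row sum is unbounded, so a suitable $a$ exists. The spectral radius of $QD(x)$ is continuous and unbounded in $x$, so its range contains an interval. The Lyapunov exponent is at most $\Psi(1)<0$. Finally, $\|A_1\cdots A_b\|$ is within constant factors of $W$, so $\gamma$ is the root in Proposition 1.

From now on, put
$$
w_i=QD_1\cdots QD_i\,r,\qquad w_0=r,\qquad V=\sum_{i\ge0}w_i .
$$
The next lemma is known in greater generality (Collamore and Mentemeier, 2018). We give a short proof for our case.

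**Lemma 3.** *There is a finite nonzero measure $\sigma_V$ on $\Delta$ such that $t^\gamma E_0\{\phi(\bar V);|V|>t\}\to\int\phi\,d\sigma_V$ for every continuous $\phi$.*

*Proof.* Write $V=R_b+M_bV'$, where $M_b=A_1\cdots A_b$ and $V'$ is a copy of $V$ independent of $(R_b,M_b)$. The vector $R_b$ has all moments. Hence the events $\{|R_b|>\sqrt t\}$ and $\{t<|V|\le t+\sqrt t\}$ have probability $o(t^{-\gamma})$.

Positive diagonal matrices preserve Hilbert's projective metric. The matrix $Q$ contracts it strictly and has an image of finite diameter (Birkhoff, 1957). The directions of $M_bV'$ and $M_b\mathbf 1$ therefore differ by at most $C\rho^b$, for some $\rho<1$.

Up to an error whose upper limit in $t$ vanishes as $b\to\infty$, the expression in the lemma thus equals
$$
t^\gamma E_0\{\phi(\overline{M_b\mathbf 1});\ |M_bV'|>t\}.
$$
Condition on $M_b$ and use dominated convergence, with dominating variable $C\|M_b\|^\gamma$. The limit is $E_0\{\phi(\overline{M_b\mathbf 1})\psi(M_b^\top\mathbf 1)\}$. So the limit in the lemma exists. It is a positive linear functional of $\phi$, with total mass $\psi(\mathbf 1)>0$. ∎

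We next transfer this tail from the null law to the HMM. For an interior $j$, let $V^\varepsilon_c$ be the likelihood ratio of $(X_{j+1},\dots,X_m)$ under $\theta_j=c$ against $\theta_j=0$. Comparing the rows of (2) shows that $|V^\varepsilon|\le C/\varepsilon$. It also shows that the ratios of the coordinates of $V^\varepsilon$ are bounded, as are those of $V$. Let $P'$ and $E'$ denote conditioning on $\theta_j=0$.

**Lemma 4.** *The following statements hold uniformly over interior $j$.*

*(a) $P'(|V^\varepsilon|>t)\le Ct^{-\gamma}$ for all $t>0$.*

*(b) For fixed $\kappa>0$ and continuous $\phi$, $\ t^\gamma E'\{\phi(\overline{V^\varepsilon});|V^\varepsilon|>t\}\to\int\phi\,d\sigma_V$, uniformly over $t\in[\varepsilon^{-\kappa},\varepsilon^{-1+\kappa}]$.*

*Proof.* Relabel $j$ as $0$. Let $\mathcal F$ be generated by the observed scores to its right, and set $D_i=I$ beyond the last of them. Let $\tau$ be the first positive index with a non-null class. Decomposing according to the end of the cluster containing $0$ gives the exact identity
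$$
V^\varepsilon=\sum_{i\ge0}(1-\varepsilon)^{-i}\,w_i\,P'(\tau>i\mid\mathcal F). \tag{S6}
$$
Indeed, a new segment starts at $i+1$ both when that cluster ends at $i$ and when $\tau>i$. The ratio of the two joint densities is $(1-\varepsilon)^{-i}w_i(c)$.

The $i$th term of (S6) has $P'$-mean $Q^ir$, so the sum over $i>n$ has negligible mean. The norm of the sum over $i\le n$ is at most $2E'(Y\mid\mathcal F)$, where $Y=\sum_{i\le n}|w_i|\mathbf 1\{\tau>i\}$. The variable $Y$ involves only null observations, so it is stochastically smaller than $|V|$ under $P_0$. By Jensen's inequality and $\gamma>1$,
$$
P'\{E'(Y\mid\mathcal F)>2t\}\le t^{-1}E'(Y-t)_+\le Ct^{-\gamma}.
$$
Only the range $1\le t\le C/\varepsilon$ needs to be considered, so (a) follows.

For (b), apply Lemma 1 at the positions $0,\dots,n$, with $u=1/(n\log m)$ and $\lambda$ arbitrarily close to $\gamma$. Outside an event of $P'$-probability at most $\varepsilon^{\gamma-o(1)}$, this gives
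$$
P'(\tau\le n\mid\mathcal F)\le2/\log m .
$$
There are two consequences. First, by (S6), $V^\varepsilon=\{1+o(1)\}\sum_{i\le n}w_i$ in every coordinate, outside an event of probability at most $\varepsilon^{\gamma-o(1)}$. Second, every event $A$ determined by $X_1,\dots,X_n$ satisfies
$$
(1-\varepsilon)^nP_0(A)\le P'(A)\le\frac{P_0(A)}{1-2/\log m}+\varepsilon^{\gamma-o(1)}.
$$
Under $P_0$, we also have $V=\{1+o(1)\}\sum_{i\le n}w_i$ outside a negligible event. In the stated range of $t$, $\varepsilon^{\gamma-o(1)}=o(t^{-\gamma})$. Lemma 3 now gives (b). ∎

*The posterior odds.* Put $g^\top=\nu^\top(I-Q)^{-1}$. The stationary odds of class $c$ against the null are $\varepsilon g_c/(1-\varepsilon)$. The reversed chain again has the form (2), with
$$
Q^*(c,d)=g_dQ(d,c)/g_c,\qquad r^*(c)=\nu(c)/g_c,\qquad \nu^*(c)=g_cr(c).
$$
The matrix $Q^*$ is diagonally similar to $Q^\top$, so the root $\gamma$ is unchanged.

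Let $U^\varepsilon_c$ be $g_c$ times the likelihood ratio of $(X_1,\dots,X_{j-1})$ under $\theta_j=c$ against $\theta_j=0$. Apply Lemma 4 to the reversed chain and rescale the coordinates by $g$. Then $U^\varepsilon$ satisfies (a) and (b), with some finite nonzero measure $\sigma_U$. Bayes' formula gives
$$
s_jp_{j,c}=\frac{\varepsilon}{1-\varepsilon}\,U_c^\varepsilon\,L_c(X_j)\,V_c^\varepsilon .
$$
The variables $U^\varepsilon$, $X_j$ and $V^\varepsilon$ are independent under $P'$.

Let $p(u,x,y)$ be the direction of the vector $(u_cL_c(x)y_c)_c$. Define
$$
\begin{aligned}
\Phi(u,x)&=\int\phi\{p(u,x,y)\}\,\langle u,D(x)y\rangle^\gamma\,\sigma_V(dy),\\
\int\phi\,dH&=\gamma\int E_0\Phi(u,X_1)\,\sigma_U(du).
\end{aligned}\tag{S7}
$$
Both $\sigma_U$ and $\sigma_V$ are supported in a compact subset of the relative interior of $\Delta$. Each $L_c$ dominates all the others by any prescribed factor on some open set. Hence $H$ gives positive mass to every neighborhood of every vertex.

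We claim that, for fixed $s>0$ and continuous $\phi$,
$$
\frac{E'\{\phi(p_j);\ s_j>s\}}{\varepsilon^\gamma\log(1/\varepsilon)}\longrightarrow s^{-\gamma}\int\phi\,dH. \tag{S8}
$$
The logarithm arises in the same way as for a product of two Pareto variables.

First restrict $X_j$ to a compact set $F$, and restrict $|U^\varepsilon|$ to the interval $(t_1,t_2]=(\varepsilon^{-2\kappa},\varepsilon^{-1+2\kappa}]$. Put $t=1/(\varepsilon|U^\varepsilon|)$. By Lemma 4(b), $t^\gamma$ times the law of $(|V^\varepsilon|/t,\overline{V^\varepsilon})$ converges weakly to $\gamma\rho^{-\gamma-1}d\rho\,\sigma_V$ on each set $\{\rho>\rho_0\}$ with $\rho_0>0$. This limit gives no mass to the sets $\{\rho\langle u,D(x)y\rangle=s\}$. The expectation in (S8), given $(U^\varepsilon,X_j)$, is therefore
$$
(\varepsilon|U^\varepsilon|/s)^\gamma\{\Phi(\overline{U^\varepsilon},X_j)+o(1)\}.
$$
The error is uniform, by compactness. Integration by parts and Lemma 4 give, uniformly in $x\in F$,
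$$
E'\{|U^\varepsilon|^\gamma\Phi(\overline{U^\varepsilon},x);\ t_1<|U^\varepsilon|\le t_2\}=\gamma\log(t_2/t_1)\Big\{\int\Phi(u,x)\,\sigma_U(du)+o(1)\Big\}.
$$

For the omitted cases, Lemma 4(a) bounds the conditional probability of $s_j>s$ by
$$
\min\{1,\ C(\varepsilon|U^\varepsilon|\max_cL_c(X_j)/s)^\gamma\}.
$$
It also gives $P'(|U^\varepsilon|>1/\varepsilon)\le C\varepsilon^\gamma$ and $E'(|U^\varepsilon|^\gamma;a<|U^\varepsilon|\le b)\le C\{1+\log(b/a)\}$. The omitted contribution to the left side of (S8) is thus at most
$$
C\big[\kappa+E_0\{\max_cL_c(X_1)^\gamma;\ X_1\notin F\}\big]+o(1).
$$
Letting $\kappa\downarrow0$ and $F\uparrow\mathbb R^J$ proves (S8). The same bounds, with $|U^\varepsilon|$ truncated at $s/\varepsilon$, give
$$
P'(s_j>s)\le C(\varepsilon/s)^\gamma\log(s/\varepsilon),\qquad s\ge1. \tag{S9}
$$

*Part (i).* By Lemma 1, for each fixed $s>0$ the sum of $P(s_j>s)$ over the $2n$ non-interior features is $o(a_m)$. Also $P(\theta_j=0)\to1$. Hence (S8) shows that
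$$
\Pi_m=a_m^{-1}\sum_jP\{\theta_j=0,\ (s_j,p_j)\in\cdot\}
$$
converges vaguely to $\Pi$. The assertion for class $c$ follows from $P_j(c)=s_jp_{j,c}P_j(0)$. Moreover, (S9) and $\gamma>1$ give
$$
\lim_{A\to\infty}\limsup_m\int_{s>A}s\,d\Pi_m=0. \tag{S10}
$$

*Part (ii).* For a valid rule, put $M_{c,m}=a_m^{-1}\sum_jP\{\theta_j=0,\ \delta_j=c,\ (s_j,p_j)\in\cdot\}$. Then $\sum_cM_{c,m}\le\Pi_m$, and
$$
\mathrm{ETP}_c=a_m\int sp_c\,dM_{c,m},\qquad \mathrm{ER}_c=a_m\int(1+s)\,dM_{c,m}.
$$
For every $\eta>0$,
$$
(1-\max_S\alpha_S)\,\mathrm{ER}_{\mathrm T}\le\mathrm{ETP}_{\mathrm T}\le\eta\,\mathrm{ER}_{\mathrm T}+a_m\int_{s>\eta}s\,d\Pi_m .
$$
Taking $\eta$ small shows that $\mathrm{ER}_{\mathrm T}=O(a_m)$. The same argument applied to (5) shows that $v<\infty$.

Along a subsequence, $M_{c,m}\to\phi_c\Pi$ vaguely, with $\sum_c\phi_c\le1$. The integrals of $sp_c$ converge, because the region $s\le\eta$ contributes $O(\eta)$ and (S10) controls large $s$. The integrals of $1+s$ are lower semicontinuous. The limit therefore satisfies (5), and $\limsup\mathrm{ETP}^*/a_m\le v$.

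Conversely, claiming class $c$ when $s$ is large and $p_c$ is near one satisfies every constraint in (5) strictly. In particular, $v>0$. Mix a nearly optimal solution of (5) with a small multiple of this rule. Approximate the mixture in $L^1\{(1+s)\Pi\}$ by continuous, compactly supported decision probabilities, keeping the constraints strict. By part (i), the resulting rule applied to $(s_j,p_j)$ is valid for large $m$. Its value of $\mathrm{ETP}_{\mathrm T}/a_m$ has a limit arbitrarily close to $v$. ∎

### S.4 Proof of Theorem 3

By (2), every row of the transition matrix dominates a fixed positive multiple of $\omega$. Any collection of at most $m$ windows separated by gaps of at least $n$ features is therefore within negligible total variation distance of independent windows. Let $\tilde P_j$ be the true posterior of $\theta_j$ given its window.

**Lemma 5.** *For interior $j$, $E|\tilde P_j-P_j|$ is negligible.*

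*Proof.* Suppose that at least half of $n$ consecutive features are non-null. Then either at least $\sqrt n$ clusters start there, or one cluster covers at least $\sqrt n/4$ of them. Both events have negligible probability.

Let $X_A$ be any set of observations containing the window. Draw $\theta$ and $\theta'$ independently from the posterior given $X_A$. Each has the prior law marginally. Outside a negligible event, they therefore agree at some position of the window on each side of $j$.

On that event, exchange their parts between the first and last agreements in the window. Since the posterior is Markov, this is a measure-preserving involution. It fixes $G=(\theta_{j-n-1},\theta_{j+n+1})$ and exchanges $\theta_j$ with $\theta'_j$. Hence
$$
E\big|P(\theta_j=\cdot\mid X_A,G)-P(\theta_j=\cdot\mid X_A)\big|
$$
is negligible. By the Markov property, the first posterior does not depend on $A$. The triangle inequality completes the proof. ∎

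**Lemma 6.** *With probability $1-O(m^{-3})$, at most $m^{o(1)}$ interior features satisfy $|\hat P_j-\tilde P_j|>\zeta^2$.*

*Proof.* Let $F$ be the true law of a window and $F_\vartheta$ its law under $\vartheta$. Write $d_H^2=\int(\sqrt f-\sqrt{f'})^2$ for the squared Hellinger distance.

Some $\vartheta_0\in\Theta_m$ has $F_{\vartheta_0}$ within total variation $Cnm^{-6}$ of $F$. The $M\asymp m/n$ windows in Step 1 are thus within total variation $m^{-4}$ of an independent sample from $F_{\vartheta_0}$. For such a sample, $\vartheta$ has likelihood at least that of $\vartheta_0$ with probability at most $\exp\{-Md_H^2(F_\vartheta,F_{\vartheta_0})/2\}$. A union bound shows that, with probability $1-O(m^{-3})$, the value $\vartheta=\hat\vartheta$ satisfies
$$
d_H^2(F_\vartheta,F)\le(\log m)^6/m. \tag{S11}
$$

Fix any $\vartheta$ satisfying (S11), and mark its quantities with primes. Given the rest of the window, the center has densities $\sum_c\pi_cf_c$ and $\sum_c\pi'_cf'_c$ under the two models. By the triangle inequality, their expected squared Hellinger distance under $F$ is at most $4d_H^2(F_\vartheta,F)$. Put $\chi=\exp\{-(\log m)^{2/3}\}$. Outside an event of probability at most $m^{-1+o(1)}$, their distance is at most $\chi$ and $|X_j|\le C\sqrt{\log m}$. We work outside this event.

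Put $b_i=\sum_cc_i\pi_c$. Comparing the first two moments of coordinate $i$ gives
$$
|b_i\mu_i-b_i'\mu_i'|+|b_i\mu_i^2-b_i'\mu_i'^2|\le C\chi .
$$
Hence $b'_i|\mu_i-\mu_i'|\le C\chi$, and so
$$
\sum_c\pi_c'|L'_c(x)-L_c(x)|\le\chi e^{C(1+|x|)}.
$$
Integrating against $f_0$ yields $\|\sum_c(\pi_c-\pi_c')f_c\|_1\le C\chi$. The $f_c$ are linearly independent, so $|\pi-\pi'|\le C\chi$. Also $\sum_c\pi_cL_c(x)\ge e^{-C(1+|x|)}$. The two posteriors therefore differ by at most $\chi e^{C\sqrt{\log m}}\le\zeta^2$.

Thus, for each such $\vartheta$, a window is exceptional with probability at most $p_m=m^{-1+o(1)}$. Split the centers into residue classes modulo $3n+1$. Within each class, couple the windows to independent ones. The binomial tail bound shows that more than $6mp_m+\log^2m$ of them are exceptional with probability at most $2^{-\log^2m}$. A union bound over the grid and the residue classes proves the lemma. ∎

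*Part (i).* Since the $\phi_{jc}$ are functions of the data, $\mathrm{ETP}_S=E\sum_j\sum_{c\in S}\phi_{jc}P_j(c)$. Lemmas 5 and 6 give
$$
\Big|\mathrm{ETP}_S-E\sum_j\sum_{c\in S}\phi_{jc}\hat P_j(c)\Big|\le\zeta^2\,\mathrm{ER}_S+m^{o(1)}. \tag{S12}
$$
The constraints in Step 3 now imply (i).

*Part (ii).* Fix $u\in(1/2,1)$ larger than every $\alpha_S$ and every $1-\alpha_S$. Suppose that $\hat P_j(c)\ge u$ and $\phi_{jc}<1$. For large $m$, assigning feature $j$ entirely to $c$ increases the objective and preserves all constraints. So the optimum has $\phi_{jc}=1$ whenever $\hat P_j(c)\ge u$. By Lemmas 5 and 6,
$$
\mathrm{ETP}_c\ge u\,N_c\{(1+u)/2\}-m^{o(1)} .
$$
Theorem 1 and part (i) complete the proof of (ii).

*Part (iii).* Choose $\eta>0$ with $1-\min_kB_k>2\eta$. By Theorem 1, $\mathrm{ETP}^*\ge m^{2\eta}$ for large $m$. Take a valid rule $\delta^*$ with $\mathrm{ETP}_{\mathrm T}(\delta^*)\ge\mathrm{ETP}^*-1$. For interior $j$, let $\phi^*_{jc}$ be the conditional probability that $\delta^*_j=c$ given the window of $j$. Put
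$$
Y_S=\sum_j\sum_{c\in S}\phi_{jc}^*,\qquad Z_S=\sum_j\sum_{c\in S}\phi_{jc}^*\tilde P_j(c).
$$
By Lemma 5, their means are $\mathrm{ER}_S(\delta^*)+O(n)$ and $\mathrm{ETP}_S(\delta^*)+O(n)$. The summand for each $j$ lies in $[0,1]$ and depends on one window. Each variance is therefore at most $Cn$ times the mean, plus a negligible term.

Set $\phi^*_{jc}=0$ for $c\in S$ whenever $\mathrm{ER}_S(\delta^*)<m^\eta$. This loses $o(\mathrm{ETP}^*)$. For each remaining $S$, Chebyshev's inequality shows that $Y_S$ and $Z_S$ are within relative error $\zeta^2$ of their means, with probability tending to one. Lemma 6 and the validity of $\delta^*$ then give
$$
\sum_j\sum_{c\in S}\phi^*_{jc}\hat P_j(c)\ge Z_S-\zeta^2Y_S-m^{o(1)}\ge(1-\alpha_S-\zeta)Y_S .
$$
With probability tending to one, $\phi^*$ is thus feasible in Step 3 and has objective value at least $\{1-o(1)\}\mathrm{ETP}^*$. The optimizer does at least as well. Its constraints also bound $\sum_{j,c}\phi_{jc}$ by a constant multiple of its objective value. Taking expectations and using (S12) proves (iii). ∎

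### S.5 Proof of Corollary 1

Put $x=\lambda_1+\lambda_3$, $y=\lambda_2+\lambda_3$ and $w=\lambda_1+\lambda_2+\lambda_3$. The Gaussian moment formula gives
$$
2\Psi(\lambda)=\mu_1^2x(x-1)+\mu_2^2y(y-1)-2hw .
$$
On $\Lambda_3$ we have $x,y\ge w\ge1$, so $\Psi\le0$ forces $w\le\gamma_3$. If $\beta_3\le\min(\beta_1,\beta_2)$, the objective is at most $\beta_3w$. The point $(0,0,\gamma_3)$ attains $\beta_3\gamma_3$.

On $\Lambda_1$, replacing $\lambda_2\le0$ by zero does not increase $\Psi$ and does not decrease the objective. Setting $z=-\lambda_3$ gives the stated convex program. The point $(x,z)=(\gamma_1,0)$ is feasible, and the boundary there has slope $dx/dz=-\mu_2^2/(\mu_1^2+2h)$. By convexity, this point is optimal exactly when
$$
\beta_1-\beta_3\le\frac{\beta_1\mu_2^2}{\mu_1^2+2h},
$$
which is (6). Finally, $(1,z)$ is feasible whenever $z\geq0$ and $\mu_2^2z(z+1)\le2h$. This condition does not involve $\mu_1$, and it allows $z\to\infty$ as $\mu_2\to0$. ∎
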